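\documentclass[amsmath,amssymb,pra,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\led}{\lambda_{\mathrm{e}}}
\newcommand{\Gc}{\Gamma_{\mathrm{c}}}
\newcommand{\cb}{\overline{c}}

\begin{document}

\title{Exact detectability threshold of Laplacian spectral bisection\\ in sparse graphs with fluctuating degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral bisection splits a graph according to the second eigenvector of a Laplacian.
We determine its detectability threshold, with proofs, for two-block random graphs with any nonconstant bounded degree distribution of minimum degree $k\ge3$, for both the unnormalized and the normalized Laplacian.
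Above the threshold, the signs of the eigenvector are correlated with the planted partition.
Below it, the eigenvector is localized, and every cut obtained by thresholding its entries is uncorrelated with the planted partition.
The overlap of the eigenvector jumps at the transition.
The threshold always exceeds $1/\sqrt{k-1}$, and hence the effective medium estimate $1/\sqrt{\cb-1}$, where $\cb$ is the average degree.
The gap need not close in the dense limit.
The main step is a proof that the replica-symmetric saddle-point equations hold even for the small entries of a localized eigenvector.
\end{abstract}

\maketitle

\section{Introduction}\label{Intro}

A standard test of a partitioning method is to run it on a random graph with planted modules and to weaken the modules until the output carries no trace of them.
The point where this happens is the detectability threshold of the method.
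For the symmetric two-block stochastic block model, the best possible threshold is the Kesten--Stigum value \cite{Decelle,MNS}.
It is attained by the non-backtracking matrix \cite{NB} and by the Bethe Hessian \cite{DM}.
The classical spectral methods are expected to attain it when degrees are large \cite{NN}, but in sparse graphs they suffer from localized eigenvectors.

Kawamoto and Kabashima \cite{KK} studied this loss for the two Laplacians by the replica method; see also Refs.~\cite{KK2,SVK}.
They measured the strength of the block structure by a parameter $\Gamma$ and found the threshold $1/\sqrt{c-1}$ for $c$-regular graphs.
For fluctuating degrees they used the effective medium approximation (EMA), which gives $1/\sqrt{\cb-1}$ for the normalized Laplacian.
They also observed that an eigenvector localized on low-degree vertices can take over before this point.
Their estimate of where it does so involves the radius of a defect, which is chosen to fit the numerical data.

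Three recent rigorous works are closest to ours.
Bowen \cite{Bowen} located the outlying eigenvalues of a \emph{regular} block model, and announced joint work with Embry on their eigenvectors.
For irregular graphs \emph{without modules}, Dogon and Maor \cite{DoM} showed that the band edge is set by the minimum degree, and deduced a one-sided bound on the second eigenvalue.
Dong and McKenzie \cite{DM} described the informative eigenpairs of the \emph{Bethe Hessian} above the Kesten--Stigum threshold.
None of these works gives the threshold of a Laplacian when degrees fluctuate, or says what partition a localized eigenvector produces.

In this paper we answer both questions for bounded degrees that are at least three.
The second question does not reduce to locating eigenvalues or computing overlaps.
A localized eigenvector has almost no weight on a typical vertex, yet its sign there is what the method outputs.
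Moreover, the failure that we prove extends above the Kesten--Stigum threshold.

Our method is to take the local limit of an eigenvector, as Backhausz and Szegedy did for regular graphs \cite{BS}, but on the scale of its typical entries.
We cut a small fraction of the edges and show that the cavity fields at the cut have very few possible configurations.
A union bound over these configurations shows that the fields on the two sides of an edge are independent.
This combines the ideas of resampling edges \cite{BHY} and of discretizing test vectors \cite{FKS}, and it needs no gap between eigenvalues.

Section~\ref{Model} describes the ensemble and Sec.~\ref{Results} states the results.
Section~\ref{Transfer} studies the matrix that determines the threshold.
We derive the saddle-point equations in Sec.~\ref{Validity} and analyze their solutions in Sec.~\ref{Solutions}.
Section~\ref{Localized} treats localized vectors, and Sec.~\ref{Phases} completes the proof of the main theorem.
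We compare with the EMA in Sec.~\ref{Comparison} and close with a summary in Sec.~\ref{Summary}.

\section{Two-block random graphs and spectral bisection}\label{Model}

We use the ensemble of Ref.~\cite{KK}.
Fix a degree distribution $b=(b_d)$ with smallest degree $k\ge3$, largest degree $K$ with $k<K<\infty$, and mean $\cb$.
Fix $p_1,p_2>0$ with $p_1+p_2=1$.
Each of $N$ vertices has a label $\sigma_v\in\{1,2\}$ and a degree $d_v$ in the support of $b$.
The module $V_r=\{v:\sigma_v=r\}$ contains $(p_rb_d+o(1))N$ vertices of degree $d$.
The graph $G_N$ is uniform among simple graphs with these degrees and with a prescribed number $(\gamma+o(1))N$ of edges between the modules; the parities are assumed to permit this.
We suppose that
\begin{align}
\Gamma=1-\frac{\gamma}{\cb\,p_1p_2}\in[0,1).
\end{align}
The planted vector is $s_v=\sqrt{p_2/p_1}$ on $V_1$ and $s_v=-\sqrt{p_1/p_2}$ on $V_2$.

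Let $A$ be the adjacency matrix, $D$ the degree matrix, and $L=D-A$.
Both Laplacians are covered by
\begin{align}
Ly=\lambda Wy,\qquad W=\mathrm{diag}(w(d_v)), \label{eig}
\end{align}
with $w(d)=1$ for $L$ and $w(d)=d$ for $\mathcal{L}=D^{-1/2}LD^{-1/2}$.
The eigenvector of $\mathcal{L}$ is $D^{1/2}y$, which has the same signs as $y$.
We order the eigenvalues as $0=\lambda_1\le\lambda_2\le\cdots$.
A \emph{second eigenvector} is any nonzero solution for $\lambda_2$ with $\mathbf{1}^{\mathrm T}Wy=0$.
For such a vector put
\begin{align}
F_r(t)=\frac{|\{v\in V_r:y_v\le t\}|}{|V_r|}.
\end{align}
The cut at level $t$ is uncorrelated with the modules exactly when $F_1(t)=F_2(t)$.

We need two standard properties, derived in the Appendix.
\begin{itemize}
\item[(L)] The labeled graph converges locally in probability to a unimodular tree $\mathbb{T}$.
The root has degree law $b$, and the other vertices independently have degree law $b^*_d=db_d/\cb$.
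Given the tree, the labels form a Markov chain with stationary law $(p_1,p_2)$ and transition matrix $P_{rr'}=\Gamma\delta_{rr'}+(1-\Gamma)p_{r'}$.
In particular, $\E[s_us_v\mid\text{tree}]=\Gamma^{\mathrm{dist}(u,v)}$.
\item[(S)] For every $\epsilon>0$ there is $t>0$ such that, with probability tending to one, every set $S$ of at most $tN$ vertices spans at most $(1+\epsilon)|S|$ edges.
\end{itemize}
Throughout, $C$ denotes a constant that depends only on the model parameters.

\section{Detectability threshold with degree fluctuation}\label{Results}

Set
\begin{align}
\kappa=\frac{1}{\sqrt{k-1}},\qquad \rho=\frac{2\sqrt{k-1}}{k},\qquad \led=\frac{k-2\sqrt{k-1}}{w(k)} .
\end{align}
For $0\le\lambda\le\led$, write $\Omega(d)=d-\lambda w(d)$.
For both Laplacians $\Omega(d)\ge\rho d+\led-\lambda$.
Since $\rho k=(k-1)\kappa+1/\kappa$ and $\rho>\kappa$, we obtain
\begin{align}
\delta(d):=\Omega(d)-(d-1)\kappa-1/\kappa\ \ge\ (d-k)(\rho-\kappa)+\led-\lambda\ \ge\ 0. \label{slack}
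\end{align}

A \emph{branch} $T$ is a random rooted tree in which each vertex independently has a degree $d\sim b^*$ and $d-1$ children.
Its cavity Green function $g=g(T)$ is obtained by iterating
\begin{align}
g=\frac{1}{\Omega(d)-\sum_{j=1}^{d-1}g_j} \label{grec}
\end{align}
from the initial value zero, where $g_j=g(T_j)$ belongs to the $j$th child.
By Eq.~(\ref{slack}) the iterates increase to a limit in $(0,\kappa]$.
With $d\sim b^*$ and independent copies $g_j$ of $g$, define
\begin{align}
a=\Omega(d)-\sum_{j=1}^{d-2}g_j,\qquad
\T_{il}=\binom{i+l}{i}\,\E\left[\frac{d-1}{a^{\,i+l+1}}\right]\quad(i,l\ge0). \label{Tdef}
\end{align}
Let $\mu(\lambda)$ be the largest eigenvalue of the symmetric matrix $\T$.
We show in Sec.~\ref{Transfer} that $\mu$ is continuous and strictly increasing, with $\mu(0)=1$.
The threshold is
\begin{align}
\Gc=\frac{1}{\mu(\led)} . \label{threshold}
\end{align}
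It does not depend on the module sizes.
For $\Gamma>\Gc$, let $\lambda_\Gamma\in(0,\led)$ be the root of $\Gamma\mu(\lambda)=1$.

The eigenvector is described by a pair $(q_1,q_2)$ of laws of $(g,H)\in(0,\kappa]\times\mathbb{R}$, in each of which $g$ has the law defined above.
We call the pair a \emph{solution} at $\lambda$ if the following holds for $r=1,2$.
When $d\sim b^*$ and the pairs $(g_j,H_j)$ are drawn independently from $\sum_{r'}P_{rr'}q_{r'}$, the pair given by Eq.~(\ref{grec}) and
\begin{align}
H=g\sum_{j=1}^{d-1}H_j \label{Hrec}
\end{align}
has law $q_r$.
Up to a change of variables, these are the saddle-point equations of Ref.~\cite{KK} before the EMA is made.
The entry at a vertex with label $\sigma=r$ is
\begin{align}
Y=\frac{\sum_{j=1}^{d}H_j}{\Omega(d)-\sum_{j=1}^{d}g_j},\qquad d\sim b, \label{Ydef}
\end{align}
with $(g_j,H_j)$ drawn in the same way.
The denominator lies in $[1/\kappa-\kappa,\,d]$.
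Unconditional averages are taken with $\sigma\sim(p_1,p_2)$.

\begin{theorem}\label{main}
For either Laplacian, the following hold in probability as $N\to\infty$.
\begin{itemize}
\item[(a)] We have $\lambda_3\to\led$. If $\Gamma>\Gc$ then $\lambda_2\to\lambda_\Gamma$, and otherwise $\lambda_2\to\led$.
\item[(b)] Let $\Gamma>\Gc$. There is a unique square-integrable solution at $\lambda_\Gamma$ with $\E Y^2=1$ and $\E[sY]>0$.
If the second eigenvector is normalized by $\|y\|^2=N$ and $s\cdot y\ge0$, then $F_r(t)\to\Prob(Y\le t\mid\sigma=r)$ for every $t$.
Moreover,
\begin{align}
\Prob(Y>0\mid\sigma=1)>\Prob(Y>0\mid\sigma=2),\qquad \frac{s\cdot y}{N}\to\E[sY]\ge c_0, \label{detect}
\end{align}
where $c_0>0$ does not depend on $\Gamma$.
\item[(c)] Let $\Gamma<\Gc$. Every second eigenvector satisfies
\begin{align}
\sup_{t\in\mathbb{R}}|F_1(t)-F_2(t)|\to0. \label{fail}
\end{align}
In addition, a fraction $1-o(1)$ of $\|y\|^2$ is carried by $o(N)$ vertices of degree $k$.
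\end{itemize}
\end{theorem}

The level $t$ in Eq.~(\ref{fail}) may depend on the graph.
Thus the sign cut, the median cut and the best sweep cut all fail below $\Gc$.
The overlap $s\cdot y/N$ tends to zero there by localization, so it jumps by at least $c_0$ at $\Gc$.

\begin{theorem}\label{compare}
The thresholds of the normalized and unnormalized Laplacians satisfy
\begin{align}
\frac{1}{\sqrt{\cb-1}}<\frac{1}{\sqrt{k-1}}<\Gc(\mathcal{L})<\Gc(L)<1. \label{order}
\end{align}
Uniformly over degree distributions with minimum degree $k$,
\begin{align}
\sqrt{k}\;\Gc(\mathcal{L})=1+\sqrt{1-k/\cb}+O(k^{-1/4}). \label{dense}
\end{align}
\end{theorem}

\section{Spectrum of the transfer matrix}\label{Transfer}

We identify a sequence in $\ell^2$ with the power series $\chi$ that has these coefficients.
Then
\begin{align}
(\T\chi)(x)=\E\left[(d-1)\,\phi\,\chi(\phi)\right],\qquad \phi=\frac{1}{a-x}. \label{Top}
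\end{align}
This is a continued-fraction transfer operator of the kind studied by Mayer \cite{Mayer}.
By Eq.~(\ref{slack}), $a\ge\kappa+1/\kappa>2$, so $\phi\in(0,\kappa]$ for $x\in[0,\kappa]$.
If the pairs $(g_j,\psi_j)$ are i.i.d., integrable and independent of $d$, then singling out one child in Eq.~(\ref{grec}) gives
\begin{align}
\E\Big[\chi(g)\,g\sum_{j=1}^{d-1}\psi_j\Big]=\E\big[(\T\chi)(g_1)\,\psi_1\big]. \label{dual}
\end{align}
For a function $\psi$ of a branch, put $(\B\psi)(T)=g\sum_j\psi(T_j)$; this operator also appears in Ref.~\cite{DM}.
Then $\B^n\psi=\sum_{|v|=n}\pi_v\psi(T_v)$, where $|v|$ is the depth of $v$ and $\pi_v\le\kappa^{|v|}$ is the product of $g$ over the strict ancestors of $v$.

\begin{lemma}\label{transfer}
Let $0\le\lambda\le\led$.
\begin{itemize}
\item[(i)] $\T$ is compact and positive semidefinite. Its largest eigenvalue $\mu$ is simple and has an eigenfunction with $1\le f\le\ee$ on $[0,\kappa]$.
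\item[(ii)] $\mu$ is continuous and strictly increasing in $\lambda$, $\mu(0)=1$, and $\theta:=\kappa\mu(\led)<1$.
\item[(iii)] Every other eigenvalue of $\T$ is smaller than one.
\item[(iv)] For every function $\psi\ge0$ of a branch,
\begin{align}
\ee^{-1}\mu^n\E\psi\le\E\B^n\psi\le\ee\mu^n\E\psi,\qquad
\E\sum_{|v|=n}\pi_v^2\,\psi(T_v)\le\ee\,\theta^n\E\psi. \label{growth}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The entries of $\T$ are positive and have the finite sum $\E[(d-1)/(a-2)]$.
The identity
\[
\binom{i+l}{i}a^{-i-l-1}=\int_0^\infty \ee^{-at}\,\frac{t^i}{i!}\,\frac{t^l}{l!}\,dt
\]
shows that $\T$ is a Gram matrix.
By the Perron--Frobenius theorem, $\mu$ is simple, and $\mu^{-n}\T^n1$ converges in $\ell^2$ to a positive multiple of the eigenfunction $f$ with $f(0)=1$.

Put $\beta=\kappa/(1-\kappa^2)\le2\kappa$.
If $\chi>0$ and $0\le\chi'/\chi\le\beta$ on $[0,\kappa]$, then
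\begin{align}
\partial_x\ln[\phi\chi(\phi)]=\phi+\phi^2\frac{\chi'(\phi)}{\chi(\phi)}\in[0,\kappa+\kappa^2\beta]=[0,\beta]. \label{cone}
\end{align}
So $\T$ preserves these conditions, and $f$ satisfies them.
As $\beta\kappa\le1$, we get $1\le f\le\ee$.

(ii) and (iv) Equation (\ref{dual}) gives $\E[f(g)\B^n\psi]=\mu^n\E[f(g)\psi]$, which proves the first bound in Eq.~(\ref{growth}).
The function $g$ is a sum, over closed walks from the root, of products of factors $1/\Omega(d)$.
It is therefore increasing in $\lambda$, and continuous by dominated convergence.
Hence the entries of $\T$, and with them $\mu$, are continuous and strictly increasing.
The second bound in Eq.~(\ref{growth}) now follows from $\pi_v^2\le\kappa^n\pi_v$.

At $\lambda=0$, Eq.~(\ref{grec}) says that $\B(1-g)=1-g$, so $\mu(0)=1$.
For any $\lambda$, it says that $\psi=\kappa-g\ge0$ satisfies $\psi=\kappa g\delta(d)+\kappa\B\psi$.
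Therefore
\[
(1-\kappa\mu)\,\E[f(g)\psi]=\kappa\,\E[f(g)\,g\,\delta(d)].
\]
The right-hand side is positive because $\delta(K)>0$, and so $\kappa\mu<1$.

(iii) Let $f\varphi$ be an eigenfunction with eigenvalue $\nu\ne\mu$, so that $\varphi$ is not constant on $[0,\kappa]$.
Let $\E_x$ be the average reweighted by $(d-1)\phi f(\phi)/(\mu f(x))$.
Then $(\nu/\mu)\varphi(x)=\E_x\varphi(\phi)$, and differentiation gives
\[
\frac{\nu}{\mu}\varphi'(x)=\E_x[\phi^2\varphi'(\phi)]+\mathrm{Cov}_x\big(\varphi(\phi),\,\partial_x\ln[\phi f(\phi)]\big).
\]
Put $z=\E_x\phi/\kappa\in[0,1]$.
We have $\E_x\phi^2\le\kappa^2z$, and two independent copies of $\phi$ satisfy $\E_x|\phi-\tilde\phi|\le2\kappa z(1-z)$.
By Eq.~(\ref{cone}), the right-hand side is at most
\[
\big[\kappa^2z+\beta\kappa z(1-z)\big]\max_{[0,\kappa]}|\varphi'|\le\tfrac98\kappa^2\max_{[0,\kappa]}|\varphi'|
\]
in modulus.
Thus $\nu\le\frac98\kappa^2\mu<\frac98\kappa<1$.
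\end{proof}

\section{Validity of the saddle-point equations}\label{Validity}

We use countably many properties of $G_N$, each of which holds with probability tending to one.
They are the convergence of each local statistic in (L) to each rational accuracy, (S) for rational $\epsilon$, and property (P) below.
By a diagonal argument, there are sets of graphs, of probability tending to one, such that any sequence chosen from them has each property for all large $N$.
We call such a sequence, and any of its subsequences, \emph{typical}.
A limit that holds along all typical sequences holds in probability.

\begin{proposition}\label{cavity}
Let $G_N$ be typical and $0\le\lambda\le\led$.
Let $y=y^{(N)}$ be vectors whose entries have tight empirical distributions, and suppose that the empirical distribution of the entries of $(L-\lambda W)y$ tends to the point mass at zero.
Then, along a subsequence, the empirical law of $(\sigma_v,d_v,y_v)$ converges to the law of $(\sigma,d,Y)$ for a solution at $\lambda$.
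If $\|y\|^2=O(N)$, this solution is square integrable.
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction to independence across an edge.}
By tightness we may assume that the graphs marked by $y$ converge locally.
The limit is $\mathbb{T}$ with real marks that satisfy $\Omega(d_v)Y_v=\sum_{u\sim v}Y_u$.
For a directed edge $u\to v$, let $g_{u\to v}$ be the Green function of the branch at $u$ that avoids $v$, and put
\begin{align}
H_{u\to v}=Y_u-g_{u\to v}Y_v. \label{field}
\end{align}
The eigenvalue equation and Eq.~(\ref{grec}) give
\begin{align}
H_{u\to v}=g_{u\to v}\sum_{x\sim u,\,x\ne v}H_{x\to u},\qquad
Y_v=\frac{\sum_{u\sim v}H_{u\to v}}{\Omega(d_v)-\sum_{u\sim v}g_{u\to v}}. \label{messages}
\end{align}
If $\|y\|^2=O(N)$, these variables are square integrable by Fatou's lemma.

Root the limit at a uniformly chosen directed edge $u\to v$.
Let $\Xi_{u\to v}$ consist of $\sigma_u$ and the unordered list of triples $(\sigma_x,g_{x\to u},H_{x\to u})$ with $x\sim u$, $x\ne v$.
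We shall prove that
\begin{align}
\E[\Phi(\Xi_{u\to v})\Psi(\Xi_{v\to u})\mid\sigma_u=r,\sigma_v=r']
=\E[\Phi(\Xi_{u\to v})\mid\sigma_u=r]\;\E[\Psi(\Xi_{v\to u})\mid\sigma_v=r']. \label{indep}
\end{align}
It is enough to take $\Phi,\Psi$ from a countable determining family of $[0,1]$-valued functions that are Lipschitz in the coordinates $g$ and $\arctan H$.

To see that Eq.~(\ref{indep}) suffices, let $q_r$ be the law of $(g_{u\to v},H_{u\to v})$ given $\sigma_u=r$.
This pair is a function of $\Xi_{u\to v}$.
By Eq.~(\ref{indep}), given $\Xi_{v\to u}$, the label $\sigma_u$ has law $P_{\sigma_v\cdot}$, and the pair then has law $q_{\sigma_u}$.
So, given $(\sigma_v,d_v)$, each of the randomly ordered triples entering $v$ is independent of the others.
They are therefore i.i.d., and Eq.~(\ref{messages}) becomes Eqs.~(\ref{Hrec}) and (\ref{Ydef}).

\emph{Step 2: Cutting edges.}
Fix $\eta\in(0,1)$ and $n\ge1$, and cut each edge independently with probability $\eta$.
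In the branch of $x\to u$, let $\mathcal{D}$ be the set of vertices of depth less than $n$ that are joined to $x$ by uncut edges.
Let $\mathcal{G}$ be the inverse of the restriction of $L-\lambda W$ to $\mathcal{D}$, and define
\begin{align}
\hat g_{x\to u}=\mathcal{G}_{xx},\qquad
\hat H_{x\to u}=\sum_{z\in\mathcal{D}}\ \sum_{\text{children }z'\notin\mathcal{D}\text{ of }z}\mathcal{G}_{xz}\,y_{z'} . \label{hat}
\end{align}
Elimination from the leaves expresses $\mathcal{G}_{xz}$ as a product of truncated Green functions, so $0\le\mathcal{G}_{xz}\le\pi_{z'}$.
Define $\hat\Xi$ as $\Xi$, with $(\hat g,\hat H)$ in place of $(g,H)$.
On the limiting tree, where $y$ is replaced by $Y$, the eigenvalue equation gives $\hat H_{x\to u}=Y_x-\hat g_{x\to u}Y_u$.
If $n\ge n_0$ and no edge within depth $n_0$ is cut, then $\hat g$ lies between the $n_0$th iterate of Eq.~(\ref{grec}) and $g$.
Hence, on the limiting tree,
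\begin{align}
\hat\Xi\to\Xi\quad\text{in probability as }\eta\to0\text{ and }n\to\infty. \label{approx}
\end{align}

Until the end of Step 4 we work in the pairing model of the Appendix, and no particular $y$ is involved.
Let $G^-$ be the graph of uncut edges and $\Lambda$ the set of its unpaired half-edges, or stubs.
Write $m=|\Lambda|=(\eta\cb+o(1))N$, and let $\bar\imath$ be the former partner of the stub $i$.
A stub $i$ at $u$ stands for a directed edge $u\to v$, and so has data $\hat\Xi_i$.
If $u$ carries a second stub, or if its ball of radius $n+1$ in $G^-$ contains a cycle, we discard these data and set $\Phi(\hat\Xi_i)=\Psi(\hat\Xi_i)=0$.
This affects a fraction at most $K\eta+o(1)$ of the stubs.

All the remaining data except the $\hat H$ are determined by $G^-$.
The at most $Km$ numbers $\hat H$ form a vector
\begin{align}
E_1\xi_1+E_2\xi_2,\qquad \xi_1\in\mathbb{R}^\Lambda,\quad\xi_2\in\mathbb{R}^N. \label{linear}
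\end{align}
The first term collects the terms of Eq.~(\ref{hat}) in which $zz'$ is cut, with $\xi_1(i)$ the value of $y$ at the vertex of $\bar\imath$.
The second collects the other terms, in which $z'$ has depth $n$, with $\xi_2=y$.
The matrices $E_1,E_2$ depend only on $G^-$.
Their squared Hilbert--Schmidt norms are sums of bounded local functions.
By (L) and Eq.~(\ref{growth}), with probability tending to one,
\begin{align}
\|E_1\|_{\mathrm{HS}}^2\le C\eta m,\qquad \|E_2\|_{\mathrm{HS}}^2\le C\theta^nm. \label{HS}
\end{align}
We now let $(\xi_1,\xi_2)$ be arbitrary and define $\hat\Xi_i$ through Eq.~(\ref{linear}).

\emph{Step 3: There are few configurations.}
Fix $\Phi$, $\Psi$ and an accuracy $\zeta>0$.
Call $(\xi_1,\xi_2)$ \emph{tame} if at most $\epsilon_1m$ entries of $\xi_1$ exceed $M_1$ in modulus and at most $\epsilon_2N$ entries of $\xi_2$ exceed $M_2$.
The parameters are chosen in the order
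\begin{align}
\epsilon_1\text{ small},\quad M_1\text{ arbitrary},\quad\eta\text{ small},\quad\epsilon_2\text{ small},\quad M_2\text{ arbitrary},\quad n\text{ large}, \label{params}
\end{align}
where ``small'' and ``large'' depend on $\Phi,\Psi,\zeta$ and on the earlier choices.

After its $\lceil\epsilon_1m\rceil$ leading singular directions are removed, $E_j$ has squared operator norm at most $\|E_j\|_{\mathrm{HS}}^2/(\epsilon_1m)$.
For a tame pair, consider the subspace spanned by these directions and by the columns that multiply the large entries.
The squared distance from the vector (\ref{linear}) to this subspace is at most
\[
C\epsilon_1^{-1}\left(\eta M_1^2m+\theta^nM_2^2N\right)\le\epsilon_1^2m,
\]
by the choices of $\eta$ and $n$.
By the choice of $\epsilon_2$, the subspace has dimension at most $5\epsilon_1m$, and at most $\exp[C\epsilon_1\ln(1/\epsilon_1)m]$ subspaces arise.

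Divide $\mathbb{R}$ into $J$ intervals of equal length in the coordinate $\arctan$, with $J$ large in terms of $\Phi,\Psi,\zeta$.
Round each coordinate to a fixed point of its interval.
On one subspace, the result is determined by the signs of at most $JKm$ affine functions of at most $5\epsilon_1m$ variables.
It therefore takes at most $\sum_{l\le5\epsilon_1m}\binom{JKm}{l}$ values.
We conclude that there is a family $\mathcal{F}$ of pairs $(\varphi,\psi)$ of vectors in $[0,1]^\Lambda$, determined by $G^-$, with
\begin{align}
\ln|\mathcal{F}|\le C\epsilon_1\ln(J/\epsilon_1)\,m, \label{net}
\end{align}
which approximates $\big((\Phi(\hat\Xi_i))_i,(\Psi(\hat\Xi_i))_i\big)$ within $\zeta m$ in $\ell^1$ for every tame pair.

\emph{Step 4: Restoring the cut edges.}
Let $\Lambda_r$ be the set of stubs in $V_r$, and let $m_{rr'}$ count those with partner in $\Lambda_{r'}$.
These numbers are determined by $G^-$, because the total number of edges between the modules is prescribed.
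Given $G^-$, the pairing of the stubs is uniform subject to these numbers.
It is thus obtained from a fixed pairing by independent uniform permutations of $\Lambda_1$ and $\Lambda_2$.

For fixed $(\varphi,\psi)$, the sum $\sum_{i\in\Lambda_r,\bar\imath\in\Lambda_{r'}}\varphi_i\psi_{\bar\imath}$ has mean $m_{rr'}\langle\varphi\rangle_r\langle\psi\rangle_{r'}+O(1)$, where $\langle\cdot\rangle_r$ is the average over $\Lambda_r$.
A transposition changes the sum by at most four.
By Azuma's inequality, a deviation of $\zeta m$ has probability at most $2\exp(-\zeta^2m/C)$.
For small $\epsilon_1$, Eq.~(\ref{net}) permits a union bound.
So, with probability tending to one, all tame pairs and all $r,r'$ satisfy
\begin{align}
\Big|\sum_{i\in\Lambda_r,\,\bar\imath\in\Lambda_{r'}}\Phi(\hat\Xi_i)\Psi(\hat\Xi_{\bar\imath})
-m_{rr'}\langle\Phi(\hat\Xi)\rangle_r\langle\Psi(\hat\Xi)\rangle_{r'}\Big|\le6\zeta m. \label{product}
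\end{align}
In particular, for each $\Phi,\Psi$ and each admissible rational choice of $\zeta$ and the parameters (\ref{params}), the graph has the following property with probability tending to one.
\begin{itemize}
\item[(P)] With probability at least $1/2$ over the cut, Eq.~(\ref{product}) holds for all tame pairs.
\end{itemize}

\emph{Step 5: Conclusion.}
Return to the typical sequence and its vectors $y$, which do not depend on the cut.
By tightness, $M_1$ can be chosen so that less than a fraction $\epsilon_1/2$ of all half-edges lie at vertices with $|y_v|>M_1$.
Likewise, $M_2$ can be chosen so that fewer than $\epsilon_2N$ vertices have $|y_v|>M_2$.
Sums of bounded local functions of the cut have variance $O(N)$.
Hence, with probability tending to one over the cut, the pair $(\xi_1,\xi_2)$ defined by $y$ is tame, and the averages in Eq.~(\ref{product}) approach their expectations on the limiting tree.
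By (P), some such cut also satisfies Eq.~(\ref{product}).
This proves Eq.~(\ref{indep}) for $\hat\Xi$, up to an error $C(\zeta+\eta)$.
Since $\eta$ may be taken arbitrarily small and $n$ arbitrarily large, Eq.~(\ref{approx}) gives Eq.~(\ref{indep}) up to $C\zeta$.
Finally, let $\zeta\to0$.
\end{proof}

\section{Solutions of the saddle-point equations}\label{Solutions}

We first treat arbitrary solutions.
Parts (iii) and (iv) below use the contraction method for distributional equations \cite{Rosler}.

\begin{lemma}\label{classify}
Consider a solution at $\lambda\in[0,\led]$.
\begin{itemize}
\item[(i)] If $\lambda>0$, then $\E|H|<\infty$.
\item[(ii)] If $\E|H|<\infty$, write $\E[H\mid g,\sigma]=h_0(g)+s\,h_1(g)$.
Then $h_0=0$ unless $\lambda=0$, and $h_1=0$ unless $\Gamma\mu=1$.
In each exceptional case the function is determined up to a scalar factor.
\item[(iii)] A square-integrable solution is determined by $(h_0,h_1)$.
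\item[(iv)] If $\lambda>0$ and $\Gamma\mu<1$, then $q_1=q_2$.
\item[(v)] If $\lambda>0$ and $H$ is not almost surely zero, then $Y$ has no atoms.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $|x|_t=\min(|x|,t)$ is subadditive, and $g\le1$.
Comparing the largest $|H_j|$ with the others gives
\[
|H|_t\ge g\sum_j|H_j|_t-2\sum_{i<j}\min(|H_i|_t,|H_j|_t).
\]
Put $\tau(x)=\Prob(|H|>x)$.
Given the label of the parent, the $H_j$ are independent and have tails at most $C\tau$.
Multiplying by $f(g)$ and using Eq.~(\ref{dual}), we get
\[
(\mu-1)\int_0^t\tau(x)\,dx\le C\int_0^t\tau(x)^2\,dx\qquad\text{for all }t.
\]
Since $\mu>1$ and $\tau(x)\to0$, the integral of $\tau$ is finite.

(ii) The functionals $\chi\mapsto\E[\chi(g)h_0(g)]$ and $\chi\mapsto\E[\chi(g)h_1(g)]$ are bounded on $\ell^2$, since $g\le\kappa<1$.
They determine $h_0$ and $h_1$, since polynomials are dense in $C[0,\kappa]$.
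By Eq.~(\ref{dual}) and $Ps=\Gamma s$, they are invariant under $\T$ and $\Gamma\T$, respectively.
The claim follows from Lemma~\ref{transfer}(i)--(iii).

(iii) Take two such solutions with the same $(h_0,h_1)$.
Let $\Delta(g,\sigma)$ be the squared quadratic Wasserstein distance between their conditional laws of $H$.
In Eq.~(\ref{Hrec}), use the same degree, labels and $g_j$ for both, and couple each $H_j$ optimally.
The differences are conditionally independent and centered.
Hence
\[
\E[f(g)\Delta]\le\E\Big[f(g)\,g^2\sum_j\Delta(g_j,\sigma_j)\Big]\le\theta\,\E[f(g)\Delta],
\]
so $\Delta=0$.

(iv) Now let $\Delta(g)$ be the $L^1$ Wasserstein distance between the laws of $H$ given $g$ under $q_1$ and $q_2$.
It is integrable by (i).
The input law for label $r$ is $\Gamma q_r+(1-\Gamma)(p_1q_1+p_2q_2)$.
So the inputs for the two labels can be coupled with equal $g_j$ and with conditional mean distance at most $\Gamma\Delta(g_j)$.
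Equation (\ref{dual}) gives $\E[f(g)\Delta]\le\Gamma\mu\,\E[f(g)\Delta]$, so $\Delta=0$.

(v) The variable $H$ is not a function of $(g,\sigma)$.
Otherwise (ii) would give $H=sh_1(g)$, and thus $sh_1(g)=g\sum_js_jh_1(g_j)$ almost surely.
Given $\sigma$, $d$ and the $g_j$, the $s_j$ are independent and nonconstant, so this would force $h_1=0$.

Unfold the recursion to depth $n$.
Condition on the labeled tree up to that depth and on the values $g_v$ there.
Then $Y$ is a linear combination, with positive coefficients, of at least $2^n$ independent variables $H_v$.
Let $\alpha_v$ be the largest atom of the conditional law of $H_v$.
The Kolmogorov--Rogozin inequality \cite{Rogozin} bounds every atom of the combination by $C[\sum_v(1-\alpha_v)]^{-1/2}$.
Given the tree up to depth $n$ and the labels above that depth, the $\alpha_v$ are independent.
Their means are bounded away from one, by the previous paragraph and because all $P_{rr'}$ are positive.
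So $\sum_v(1-\alpha_v)\to\infty$ in probability, and $Y$ has no atoms.
\end{proof}

Next we construct the informative solution.
As in Ref.~\cite{DM}, we sum the labels of a distant generation with Green-function weights.

\begin{lemma}\label{informative}
Let $\Gamma>\Gc$ and $\lambda=\lambda_\Gamma$.
There is a square-integrable function $H$ of the labeled branch with $H=\B H$.
The field defined on $\mathbb{T}$ by Eq.~(\ref{messages}) satisfies $\Omega(d_v)Y_v=\sum_{u\sim v}Y_u$.
At the root, $\E[sY]\ge c_0(\E Y^2)^{1/2}>0$ with $c_0$ independent of $\Gamma$, and the first inequality in Eq.~(\ref{detect}) holds.
\end{lemma}

\begin{proof}
Put $H^{(n)}=\B^ns=\sum_{|v|=n}\pi_vs_v$.
Its mean given $(T,\sigma)$ is $s\,\Gamma^n\B^n1$.
Since $\Gamma\mu=1$, Eq.~(\ref{growth}) shows that $\E[\Gamma^n\B^n1]\in[1/\ee,\ee]$.
Its second moment is $\E\sum_{v,v'}\pi_v\pi_{v'}\Gamma^{\mathrm{dist}(v,v')}$.
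The pairs whose last common ancestor is a vertex $u$ of depth $l<n$ contribute at most
\[
\pi_u^2\sum_{i\ne j}\big(\Gamma^{n-l-1}\B^{n-l-1}1\big)(T_{ui})\,\big(\Gamma^{n-l-1}\B^{n-l-1}1\big)(T_{uj}),
\]
where $ui$ and $uj$ are children of $u$.
The sum is a function of $T_u$ with mean at most $\ee^2K^2$.
The second bound in Eq.~(\ref{growth}), which also covers the pairs $v=v'$, now gives $\E(H^{(n)})^2\le\ee^3K^2/(1-\theta)$.

Let $H$ be a weak $L^2$ limit point of $n^{-1}\sum_{l<n}H^{(l)}$.
Since $\B$ is bounded on $L^2$, we have $\B H=H$.
The same second-moment bound holds for $H$.
Also $\E[H\mid T,\sigma]=s\psi(T)$, with $\psi\ge0$ and $\E\psi\ge1/\ee$.
The bounds on the denominator of Eq.~(\ref{Ydef}) then give $\E[sY]\ge\Gamma/\ee>\kappa/\ee$, and a bound on $\E Y^2$ that does not depend on $\Gamma$.

Equation (\ref{messages}) implies
\[
Y_u=\frac{H_{u\to v}+g_{u\to v}H_{v\to u}}{1-g_{u\to v}g_{v\to u}},
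\]
and hence Eq.~(\ref{field}).
Summing the latter over $u\sim v$ gives the eigenvalue equation.

It remains to treat the signs.
By Mazur's lemma, the value $Y$ at the root $o$ is a limit, in $L^2$ and almost surely, of finite combinations of the $s_v$ with nonnegative coefficients that depend only on the unlabeled tree.
So $I=\mathbf{1}\{Y>0\}$ has a version that is increasing in every $s_v$.
Write $\E'$ for the average given the unlabeled tree.
On finite subtrees the labels form a ferromagnetic Ising measure with fields, also after one label is fixed.
Increasing functions are therefore nonnegatively correlated, by the FKG inequality \cite{FKG} and conditioning on finite subtrees.
Thus $\E'[Is_v]\ge0$ and, by conditioning on $s_v$,
\[
\E'[Is_o]\ge\E'\big[I\,\E'[s_o\mid s_v]\big]=\Gamma^{|v|}\E'[Is_v].
\]
If $\E[Is_o]$ were zero, all $\E'[Is_v]$ would vanish, and so would $\E[IY]$.
This is impossible, because $Y$ is centered and not almost surely zero.
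Hence
\[
0<\E[Is_o]=\sqrt{p_1p_2}\,\big[\Prob(Y>0\mid\sigma=1)-\Prob(Y>0\mid\sigma=2)\big].\qedhere
\]
\end{proof}

\section{Localized eigenvectors and their typical entries}\label{Localized}

The first lemma shows that localization cannot occur below $\led$.
It uses a known way of bounding the spectral radius by orienting edges \cite{Hayes}.

\begin{lemma}\label{hardy}
Let $G_N$ be typical and $0\le\lambda\le\led$.
Suppose that $\|y\|^2=N$, that $y^{\mathrm T}(L-\lambda W)y=o(N)$, and that the empirical distribution of $y$ tends to the point mass at zero.
Then $\lambda=\led$, and all but $o(N)$ of $\|y\|^2$ is carried by $o(N)$ vertices of degree $k$.
\end{lemma}

\begin{proof}
Choose $\zeta_N\to0$ such that $U=\{v:|y_v|>\zeta_N\}$ has size $o(N)$.
Restricting $y$ to $U$ changes it by $o(\sqrt N)$ in norm, so we may assume that it is supported on $U$.
By (S) and the fractional form of Hall's theorem, each edge $uv$ inside $U$ can be divided into shares $\omega_{uv}+\omega_{vu}=1$, with $\omega\ge0$ and $\sum_v\omega_{uv}\le1+\epsilon$ for every $u$.
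Summing
\[
2y_uy_v\le\omega_{uv}\left(y_u^2/\kappa+\kappa y_v^2\right)+\omega_{vu}\left(\kappa y_u^2+y_v^2/\kappa\right)
\]
over these edges gives $y^{\mathrm T}(L-\lambda W)y\ge\sum_v[\delta(d_v)-\epsilon/\kappa]\,y_v^2$.
As $\epsilon$ is arbitrary, $\sum_v\delta(d_v)y_v^2=o(N)$.
Both claims follow from Eq.~(\ref{slack}).
\end{proof}

The second lemma provides a scale on which Proposition~\ref{cavity} sees a localized eigenvector.

\begin{lemma}\label{scale}
Let $G_N$ be typical, and let $y\ne0$ solve Eq.~(\ref{eig}) with an eigenvalue at most $\led+o(1)$.
There is a constant $t_0>0$ such that $y$ can be rescaled to have tight empirical distributions and at least $t_0N$ entries of modulus at least one.
\end{lemma}

\begin{proof}
For $t>0$, let $U=\{v:|y_v|\ge t\}$ and $U'=\{v:|y_v|\ge t/(2K)\}$.
We claim that, for a suitable $t_0$ and all large $N$,
\begin{align}
0<|U|\le t_0N\quad\Longrightarrow\quad|U'|>\tfrac54|U|. \label{spread}
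\end{align}
Let $Z$ be the set of vertices outside $U'$ that have a neighbor in $U$.
The eigenvalue equation at $v\in Z$ gives $|\sum_{u\sim v}y_u|\le K|y_v|<t/2$, so $v$ has a second neighbor in $U'$.
All neighbors of $U$ lie in $S=U'\cup Z$.
Hence $S$ spans at least $\frac32|U|+|Z|$ edges.
If $|U'|\le\frac54|U|$, then $|S|\le(K+2)|U|$, and the number of edges exceeds $|S|$ by at least $|U|/4\ge|S|/(4K+8)$.
For small $t_0$ this contradicts (S), which proves Eq.~(\ref{spread}).

Taking for $t$ the smallest nonzero $|y_v|$ shows that $y$ has more than $t_0N$ nonzero entries.
Rescale $y$ so that its $\lceil t_0N\rceil$th largest modulus is one.
By Eq.~(\ref{spread}), at most $(4/5)^jt_0N$ entries have modulus at least $(2K)^{j+1}$, for every $j\ge0$.
\end{proof}

\section{Detectable and undetectable regions}\label{Phases}

We now prove Theorem~\ref{main} along an arbitrary typical sequence.

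\begin{proof}[Proof of (a)]
For every $R$, property (L) provides three distant balls of radius $R$ that are trees with all degrees equal to $k$.
The adjacency operator of the $k$-regular tree has norm $2\sqrt{k-1}$.
Test vectors on these balls therefore give $\limsup\lambda_3\le\led$.

Suppose that, along a subsequence and for some $\lambda\in[0,\led)$, there are vectors with
\begin{align}
\|y\|^2=N,\qquad\mathbf{1}^{\mathrm T}Wy=0,\qquad\|(L-\lambda W)y\|^2=o(N). \label{quasi}
\end{align}
Proposition~\ref{cavity} yields a square-integrable solution, which is nonzero by Lemma~\ref{hardy}.
Averages that are linear in $y$ converge, because $\|y\|^2=N$ gives uniform integrability.
By Lemma~\ref{classify}(ii) and (iii), either $\lambda=0$ or $\Gamma\mu(\lambda)=1$.
In the first case $H$ is a multiple of $1-g$, so $Y$ is a nonzero constant, contrary to $\E[w(d)Y]=0$.
Hence $\Gamma>\Gc$, $\lambda=\lambda_\Gamma$, and the solution is a nonzero multiple of the one in Lemma~\ref{informative}.
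In particular, $s\cdot y/N$ does not tend to zero.

It follows that $\lambda_2$ and $\lambda_3$ have no limit points other than $\led$ and, when $\Gamma>\Gc$, $\lambda_\Gamma$.
They cannot both tend to $\lambda_\Gamma$ along a subsequence, since a combination of their eigenvectors would satisfy Eq.~(\ref{quasi}) with $s\cdot y=0$.
Thus $\lambda_3\to\led$, and $\lambda_2\to\led$ when $\Gamma\le\Gc$.

Let $\Gamma>\Gc$, and normalize the field of Lemma~\ref{informative} by $\E Y^2=1$.
Let $Y^R$ be its conditional mean given the labeled ball of radius $R$, so that $Y^R\to Y$ in $L^2$.
Define $y^R_v$ by evaluating $Y^R$ on the ball around $v$ in $G_N$, with the value zero if this ball is not a tree.
By (L) and the eigenvalue equation for $Y$,
\begin{align}
\frac{\|y^R\|^2}{N}\to\E(Y^R)^2,\qquad
\lim_{N\to\infty}\frac{\|(L-\lambda_\Gamma W)y^R\|^2}{N}\le C\,\E(Y-Y^R)^2. \label{trial}
\end{align}
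So some eigenvalue tends to $\lambda_\Gamma$, and it can only be $\lambda_2$.
\end{proof}

\begin{proof}[Proof of (b)]
Existence and uniqueness follow from Lemmas~\ref{informative} and \ref{classify}.
By (a), $\lambda_2$ stays a positive distance from the other eigenvalues.
Equation (\ref{trial}) therefore implies that $\limsup_N\|y-y^R\|^2/N\to0$ as $R\to\infty$; the sign is fixed by $s\cdot y\ge0$ and $\E[sY]>0$.
By (L), the empirical law of $(\sigma_v,y_v)$ converges to that of $(\sigma,Y)$, and $s\cdot y/N\to\E[sY]$.
The limit has no atoms by Lemma~\ref{classify}(v), so $F_r(t)$ converges for every $t$.
Lemma~\ref{informative} gives Eq.~(\ref{detect}).
\end{proof}

\begin{proof}[Proof of (c)]
Here $\lambda_2\to\led>0$ and $\Gamma\mu(\led)<1$.
First normalize $y$ by $\|y\|^2=N$.
By Lemma~\ref{classify}(ii) and (iii), the only square-integrable solution at $\led$ is zero.
Proposition~\ref{cavity} shows that the empirical distribution of $y$ tends to the point mass at zero.
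Lemma~\ref{hardy} then gives the localization.

Next rescale $y$ as in Lemma~\ref{scale}, which does not change the supremum in Eq.~(\ref{fail}).
We have $(L-\led W)y=(\lambda_2-\led)Wy$, so by tightness Proposition~\ref{cavity} applies again.
Every subsequence has a further subsequence that converges to a solution with $\Prob(|Y|\ge1)\ge t_0$.
By Lemma~\ref{classify}(iv), $Y$ has the same law in the two modules, and by Lemma~\ref{classify}(v) this law has no atoms.
Thus $F_1$ and $F_2$ converge to the same continuous distribution function.
Such convergence is uniform, which proves Eq.~(\ref{fail}).
\end{proof}

\section{Comparison with the effective medium approximation}\label{Comparison}

\begin{proof}[Proof of Theorem~\ref{compare}]
Lemma~\ref{transfer}(ii) gives $\kappa<\Gc<1$ for both Laplacians, and $k<\cb$.
At the band edge, $\Omega(d)=\rho d$ for $\mathcal{L}$, whereas $\Omega(d)=\rho d+(1-\rho)(d-k)$ for $L$.
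So $g$ is no larger for $L$, and $a$ is no smaller, with strict inequality when $d>k$.
Every entry of $\T$ is therefore strictly smaller for $L$, and so is $\mu(\led)$.
This proves Eq.~(\ref{order}).

For Eq.~(\ref{dense}), take $\Omega(d)=\rho d$ and put $\bar g=\E g$.
Given $d$ and $x\in[0,\kappa]$, the quantities $a-x$ and $d(\rho-\bar g)$ differ by at most $\kappa(2+\sqrt d)$ in $L^2$.
Both are at least $d(\rho-\kappa)\ge d\kappa/3$.
Hence, with an absolute implied constant,
\[
\E\left[\frac{1}{a-x}\,\Big|\,d\right]=\frac{1+O(k^{-1/2})}{d(\rho-\bar g)}.
\]
The eigenvalue $\mu$ lies between the extreme values of $\T1$ on $[0,\kappa]$, because $\T$ preserves positivity and $\T^n1$ is comparable to $\mu^n$ there.
Using also $g=1/(a-g_{d-1})$ and $\sum_db_d^*/d=1/\cb$, we obtain
\[
\Gc=\big(1+O(k^{-1/2})\big)(\rho-\bar g),\qquad \bar g\,(\rho-\bar g)=\frac{1+O(k^{-1/2})}{\cb}.
\]
Put $z=\sqrt k\,\bar g$, so that $z\le1+O(1/k)$.
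Since $\sqrt k\rho=2+O(1/k)$, the second relation reads $(1-z)^2=1-k/\cb+O(k^{-1/2})$.
The first reads $\sqrt k\,\Gc=2-z+O(k^{-1/2})$, and Eq.~(\ref{dense}) follows.
\end{proof}

As a check, evaluate our formulas for a single degree $c$.
Then $g$ is constant and $\mu=(c-1)g$.
This gives $\Gc=1/\sqrt{c-1}$ and, for $L$, $\lambda_\Gamma=(1-\Gamma)(c-1-1/\Gamma)$, in agreement with Refs.~\cite{KK,Bowen}.

Once degrees fluctuate, the difference from the EMA can be large.
One ensemble of Ref.~\cite{KK} has degrees $3$ and $9$ in equal proportions.
Its Kesten--Stigum value is $[\sum_db^*_d(d-1)]^{-1/2}\approx0.39$ and the EMA gives $1/\sqrt5\approx0.45$, but $\Gc>1/\sqrt2\approx0.71$.
If $k\to\infty$ with $\cb/k$ fixed, after the limit $N\to\infty$, the ratio of $\Gc(\mathcal{L})$ to the EMA value tends to $\sqrt{\cb/k}+\sqrt{\cb/k-1}$.
In this dense limit the gap closes only when $\cb/k\to1$.

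These statements concern infinite graphs.
The approach to the band edge appears numerically to be very slow \cite{DoM}, so the EMA may remain a good description at sizes such as $N=10^4$.

\section{Summary}\label{Summary}

We have shown that Eq.~(\ref{threshold}) is the detectability threshold of spectral bisection, for both Laplacians, in two-block random graphs with fluctuating bounded degrees.
The transition occurs when the informative eigenvalue reaches the band edge set by the minimum degree.
At that point its eigenvector still has a positive overlap with the modules.
The eigenvector that replaces it is localized, and even its small entries have the same distribution in the two modules.
Normalization always lowers the threshold, but never as far as the effective medium value.

Our proofs require $3\le d_v\le K$, so they do not cover Poisson degrees.
They give no rate of convergence, and at $\Gamma=\Gc$ they determine the eigenvalues but not the eigenvector.

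\appendix*
\section{Random pairings with two modules}

Attach $d_v$ half-edges to each vertex $v$.
Let $n_r$ be the number of half-edges in $V_r$, let $e_0$ be the prescribed number of edges between the modules, and put $e_r=(n_r-e_0)/2$.
All these numbers are of order $N$.
The pairing model is the uniform measure on the $n_1!\,n_2!/(2^{e_1+e_2}e_0!\,e_1!\,e_2!)$ pairings with $e_0$ pairs between the modules.
Conditioned on simplicity, it gives $G_N$.

Given the set of half-edges that cross, the model consists of two ordinary configuration models and a bipartite one.
They are independent and have bounded degrees, so each is simple with probability bounded away from zero \cite{Simple}.
Hence events of probability tending to one transfer from the pairing model to $G_N$.

Specify disjoint pairs of half-edges, $i_0$ between the modules and $i_r$ inside $V_r$.
By the count above, they are all present with probability
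\begin{align}
\frac{2^{i_1+i_2}(e_0)_{i_0}(e_1)_{i_1}(e_2)_{i_2}}{(n_1)_{2i_1+i_0}(n_2)_{2i_2+i_0}}, \label{pairs}
\end{align}
where $(x)_i$ is the falling factorial.
So, in any bounded exploration, a half-edge in $V_r$ is paired into $V_{r'}$ with probability $P_{rr'}+o(1)$, and its partner is uniform among the free half-edges there.
Exploring from one root and from two roots gives the first and second moments of the local statistics.
This proves (L).

For (S), we may assume $\epsilon<1$.
Equation (\ref{pairs}) is at most $(C/N)^i$ when $i=i_0+i_1+i_2\le N/C$.
Put $i=\lfloor(1+\epsilon)j\rfloor+1$.
The expected number of sets of $j\le tN$ vertices that span at least $i$ edges is at most
\[
\binom Nj\binom{K^2j^2}{i}\left(\frac CN\right)^i\le C^j\left(\frac jN\right)^{\max(1,\epsilon j)},
\]
with a larger constant on the right.
For small $t$, the sum over $1\le j\le tN$ tends to zero.

\end{document}
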